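# Which particle moves next? Scheduling a Fleming-Viot system for rare states

Claude

*Autonomous unpublished manuscript*

## Abstract

The particles of a Fleming-Viot system share one clock. The estimator of rare stationary probabilities of Mastropietro, Ayesta, Jonckheere and Majewski uses the system only through an integral over time, so we ask what happens when the particles are moved in another order. With the standard weight, every adaptive order is unbiased up to a truncation term. The order can nevertheless reduce the number of particles needed from exponential to linear.

We give a parameter-free order, the *quorum schedule*, that uses neither the transition probabilities nor the target. On any chain with $n$ states and non-zero transition probabilities at least $\delta$, it estimates the expected reward per excursion to relative error $\epsilon$ with $O(n/(\delta\epsilon^2))$ particles. This holds for every non-negative reward, however rare. In the worst case no order improves on $n/\delta$, even one that knows the chain. The upper bound extends to infinite and partially observed chains, and each run produces a certificate of its own accuracy. For $d$-dimensional queueing networks with a linear Lyapunov function, exponentially rare events at level $K$ are estimated with $O(K^{d+2})$ simulator calls.

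## 1 Introduction

The long-run cost of a stochastic network is often decided by states that a simulation almost never visits. Mastropietro, Ayesta, Jonckheere and Majewski [14] estimate the probabilities of such states with a Fleming-Viot (FV) system. It runs $N$ copies of the chain, and a copy that enters a set $\mathcal A$ of common states is moved onto another copy chosen uniformly. A renewal formula converts a time integral of the particle cloud into a stationary probability. Only a black-box simulator is needed.

FV systems were designed to approximate the conditioned law of a process at a given time, which requires a common clock. In the renewal formula, time has been integrated out. This suggests a question that appears not to have been asked: *if the simulator and the resampling rule are kept, how much can be gained by choosing which particle moves next?*

The $M/M/1/K$ queue shows what is at stake. Under a common clock, a particle that reaches a high level soon drifts back, usually before it has been copied many times. If it is made to wait, the deaths of the others fill its level with copies. At light load, the usual order needs exponentially many particles in $K$ to estimate the blocking probability, while a waiting rule needs $O(K)$. A general chain has no levels, and the difficulty is to decide where particles should wait, and for how long, without knowing the model.

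**Related work.** The guarantee in [14] is an absolute error of order $N^{-1/2}$ with a chain-dependent constant, and the comparison with Monte-Carlo is left open there. Garcia et al. [12] quantify the gain from an idealised restart mechanism for random walks and Lévy processes. The variant in [7] groups resampling events but keeps the common clock.

We use the weight and the martingale of Villemonais [16] and Delyon et al. [10]. Our Lemma 7 is an asynchronous analogue of the variance computation in [10]. That adaptive choices can preserve unbiasedness is known for splitting [5].

The closest earlier idea is that adaptive multilevel splitting is an FV system indexed by the level of an importance function [6]. Its efficiency depends on that function [8], and the classical guarantees for splitting ask for a subsolution built from the model [9]. Given one, Blanchet, Leder and Shi [3] obtain cost $O(K^{2d_0+1})$ for overflow in a Jackson network with $d_0$ bottlenecks. Weighted ensemble [13] uses unordered bins, as we do, but resamples within bins with unequal weights. Its optimal variance is approached, for large $N$, with bins and allocations built from the solution of the Poisson equation for the target [17].

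Releasing mass when it passes a threshold is borrowed from deterministic push algorithms [1], and recalls the "known states" of R-max [4]. Classifying states by their observed frequency is also suggested in [14, Remark 1].

**Contributions.** We introduce scheduled FV systems and the quorum schedule. Theorem 2 bounds its relative error on an arbitrary chain, for finite $N$. In the finite case the required number of particles does not involve the rarity of the target, the length of excursions or a mixing time. We know of no earlier bound of this kind for FV systems. Theorem 3 gives a lower bound for all schedules. Together they show that the minimax number of particles is of exact order $n/\delta$.

Section 2 sets out the problem, Section 3 gives the method and the main results, and Section 4 treats networks. The two theorems are proved in the appendices.

## 2 Problem description

Fix a policy, and let $(X_k)$ be the resulting irreducible, positive recurrent chain on a countable set $\mathcal S$. Continuous-time models are uniformised. Given an absorption set $\mathcal A$, let $P$ be the substochastic restriction of the transition matrix to $E=\mathcal S\setminus\mathcal A$. The chain is killed at the time $T$ at which it enters $\mathcal A$, and $h(x)=\mathbb E_xT<\infty$.

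For a reward $\eta\ge0$ that vanishes on $\mathcal A$, put
$$u(x)=\mathbb E_x\sum_{k<T}\eta(X_k),\qquad\text{so that}\qquad u=\eta+Pu .$$
We assume that $u$ is bounded.

Excursions start from a fixed state $o$. A random entrance law is covered by adding to $E$ a state $o$, with $\eta(o)=0$, whose transition law is the entrance law. The renewal formula [14, (2)] gives the long-run expectation of $\eta$ as $g/\mathbb E T_{\mathcal A}$, where
$$g=u(o)$$
and $T_{\mathcal A}$ is the cycle length. The denominator is common to all rewards and can be estimated as in [14]. Our task is to estimate $g>0$ with small *relative* error.

We write $H(D)$ for the probability that the killed chain started at $o$ visits $D$. We write $G(y,x)$ for the expected number of visits to $x$ from $y$, and $g_x=G(o,x)$.

Our schedule observes states only through a partition of $E$ into *cells*. We require a Harnack-type inequality with a constant $\kappa\ge1$:
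$$u(y)\le\kappa\,u(x')\quad\text{whenever $x,x'$ lie in the same cell and }P(x,y)>0. \tag{H}$$

**Remark 1.** The main case is that of one state per cell. If the non-zero entries of $P$ are at least $\delta$, then $u(x)\ge P(x,y)u(y)$ gives (H) with $\kappa=1/\delta$, for all rewards at once.

**Remark 2.** If $\mathcal A$ is a single state, we may take $o$ to be a copy of it. The stationary probability of $x$ is then $g_x/\sum_y g_y$. On a finite chain, the same run therefore estimates the denominator too.

## 3 Methodology

### 3.1 Definitions

Fix $N\ge2$ and a budget of $B\ge1$ killings. A *scheduled FV system* has positions $\xi_t(1),\dots,\xi_t(N)$, a common weight $w_t$ and a collected reward $Z_t$. Initially all particles are at $o$, $w_0=1/N$ and $Z_0=0$. Step $t=0,1,\dots$ is as follows.

1. The *schedule* selects a particle, using the past and possibly independent randomness. Call its position $x_t$, and set $Z_{t+1}=Z_t+w_t\eta(x_t)$.
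2. That particle makes one transition of the chain.
3. If it is killed, it takes the position of one of the other $N-1$ particles, chosen uniformly, and $w_{t+1}=(1-1/N)w_t$. Otherwise $w_{t+1}=w_t$.

The run ends with the $B$-th killing, after $\sigma$ steps, and returns $\hat g=Z_\sigma$. Thus $\sigma$ is the number of simulator calls. We write $\hat g_x$ when $\eta=\mathbf 1_{\{x\}}$. All processes are held constant after $\sigma$.

Let $\mathcal F_t$ contain the history up to and including the selection at step $t$. Let $\chi_t$ be the indicator that step $t$ is a killing. Define
$$m_t(f)=w_t\sum_{i=1}^Nf(\xi_t(i)),\qquad M_t=Z_t+m_t(u),\qquad \Delta=\|u\|_\infty e^{-B/N}.$$
The *mass* of a set $D$ is $m_t(D)=m_t(\mathbf 1_D)$.

The *uniform schedule* selects a uniformly random particle at each step. It gives the usual FV system of the uniformised process, observed at its event times. The total mass $Nw_t$ takes the place of the empirical survival function used in [14].

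### 3.2 The order does not affect the mean

**Proposition 1.** *The following hold for every schedule.*

*(i) For bounded $f$, on $\{t<\sigma\}$,*
$$\mathbb E[m_{t+1}(f)-m_t(f)\mid\mathcal F_t]=w_t\,(Pf-f)(x_t).$$

*(ii) $\sigma<\infty$ almost surely, and $\mathbb E\sigma\le(N+B)\,\mathbb E\max\{h(x):x\text{ is occupied during the run}\}$.*

*(iii) $M$ is a martingale, $\mathbb EM_\sigma=g$, and $0\le M_\sigma-\hat g\le\Delta$.*

*(iv) For $D\subset E$ and $a>0$, the probability that $D$ is occupied at some time $t$ with $w_t\ge a$ is at most $H(D)/a$.*

*Proof.* (i) Count a killed particle as zero. The transition then changes $m_t(f)$ by the stated amount in mean. Resampling multiplies the sum of $f$ over the survivors by $N/(N-1)$ in mean, and the change of weight cancels this factor.

(ii) The run consists of at most $N+B$ lives, each beginning at time $0$ or at a resampling. Given the past at its birth in $x$, a life follows an initial segment of an independent killed trajectory from $x$. Its expected number of steps is therefore at most $h(x)$.

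(iii) The martingale property follows from (i) and $u=\eta+Pu$. Monotone convergence for $Z_t$ and bounded convergence for $m_t(u)$ give $\mathbb EM_\sigma=g$. Also $m_\sigma(u)\le(1-1/N)^B\|u\|_\infty\le\Delta$.

(iv) The function $f(x)=\mathbb P_x(\text{visit }D)$ satisfies $Pf\le f$. Hence $m_t(f)$ is a non-negative supermartingale started at $H(D)$. On the event in question it reaches $a$, so the maximal inequality applies. ∎

### 3.3 The quorum schedule

**Algorithm 1.** Keep a threshold $c$, initially $1$. All cells are initially closed, and a cell that has been opened stays open. Before each step:

- **Q1.** Open every cell whose mass is at least $c$.
- **Q2.** If no particle lies in an open cell, lower $c$ to the largest mass of a cell, and open the cells having that mass.
- **Q3.** Select any particle in an open cell.

Particles in closed cells wait, but they can still be copied. The rule does not use $P$, $\eta$ or $\kappa$, so one run serves all rewards.

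Let $c_t$ be the threshold after Q1 and Q2 at time $t$. We apply these two operations at time $\sigma$ as well. The run can compute the quantities
$$F_t=\frac{Nw_t}{c_t},\qquad A_t=\sum_{s<t}\chi_s\frac{w_s}{c_s},\qquad\Gamma_t=F_t+A_t. \tag{1}$$

**Theorem 2** (Relative error of the quorum schedule). *Assume (H), and let $0<\epsilon\le1$.*

*(a) If there are $n$ cells and $N\ge128\kappa n$, then*
$$\big(\mathbb E(\hat g-g)^2\big)^{1/2}\le g\sqrt{\frac{32\kappa n}{N}}+\Delta .$$

*(b) For any number of cells, let $S=N(1-1/N)^{-B}$ and $\bar n=\sum_{D}\min\{1,S\,H(D)\}$, the sum being over cells. Then*
$$\mathbb P\big(|\hat g-g|\ge\epsilon g+\Delta\big)\le\frac{50\,\kappa\bar n}{N\epsilon^2}.$$

*(c) For any number of cells and any $\gamma\ge1$,*
$$\mathbb P\big(\Gamma_\sigma\le\gamma\ \text{ and }\ |\hat g-g|\ge\epsilon g+\Delta\big)\le\frac{24\,\kappa\gamma}{N\epsilon^2}.$$

Appendix A contains the proof, which rests on two facts. First, a cell that opens with mass at least $c$ shows that $u$ is at most $M/c$ somewhere in it. By (H), this limits the share of $M$ that a single particle can acquire, whatever the reward. Second, the variance caused by lowering the threshold can be charged to the closed cells, and each cell pays a bounded amount in expectation over the whole run.

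In (a), rarity enters only through the budget, since $B\ge N\log(\|u\|_\infty/(\epsilon g))$ gives $\Delta\le\epsilon g$. In (b), $\bar n$ is comparable to the expected number of *distinct* cells visited by $\lceil S\rceil$ independent excursions. The number of particles is thus governed by the range of a Monte-Carlo sample of size $S$, while only $B\le N\log S$ killings are simulated. Part (c) is a certificate: a run is unlikely to report a small $\Gamma_\sigma$ and be wrong, even for a reward it never encountered.

### 3.4 A lower bound for all schedules

In this subsection $E$ is finite and every state is reachable from $o$. The schedule may depend on the chain, but the same run must serve all the states.

**Theorem 3.** *Let $\mathcal C\subset E\setminus\{o\}$ be non-empty, with $H(\{x\})\le p$ for all $x\in\mathcal C$. Put*
$$\beta=\max_{y\in E}\mathbb P_y(\text{visit }\mathcal C\setminus\{y\}).$$
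*If $N\le H(\mathcal C)/(32\beta p)$, then for every schedule and every budget there is $x\in\mathcal C$ with $\mathbb P(\hat g_x\ge g_x/2)\le1/2$.*

This is proved in Appendix B. Call $N$ *sufficient* for a chain if some schedule and budget give $\mathbb P(|\hat g_x-g_x|\le g_x/2)\ge2/3$ for each $x\in E$.

**Corollary 4** (Minimax number of particles). *Let $n\ge2$ and $\delta\le1/2$. Consider chains with $|E|\le n$ whose non-zero entries are at least $\delta$.*

*(i) Every $N\ge512\,n/\delta$ is sufficient for all of them, using the quorum schedule.*

*(ii) For one of them, no $N\le n/(192\,\delta)$ is sufficient.*

*(iii) For each of them, no $N\le(|E|-1)/(64\|h\|_\infty L)$ is sufficient, where $L=1+\log_2(1/\min_xH(\{x\}))$.*

*Proof.* (i) For large $B$, Theorem 2(a) bounds each relative root mean square error by $0.28$. Apply Chebyshev's inequality.

(ii) Let $\ell$ be the largest power of two with $3\ell-1\le n$, so that $\ell>n/6$. From its root $o$, the chain descends a binary tree with $\ell$ leaves by fair choices. Each leaf leads to its own terminal state with probability $\delta$, and otherwise to $\mathcal A$. Terminal states lead to $\mathcal A$. For the set $\mathcal C$ of terminal states, $H(\mathcal C)=\beta=\delta$ and $p=\delta/\ell$. Theorem 3 excludes all $N\le\ell/(32\delta)$.

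(iii) For some $p=2^{-j}$, the set $\mathcal C=\{x\ne o:p/2<H(\{x\})\le p\}$ has at least $(|E|-1)/L$ elements. Moreover
$$|\mathcal C|\,p/2\le\sum_{x\in\mathcal C}g_x\le H(\mathcal C)\|h\|_\infty .$$
Apply Theorem 3, using $\beta\le1$. ∎

By (i) and (iii), on every individual chain the quorum schedule is within a factor $O(\|h\|_\infty L/\delta)$ of the best schedule designed for that chain.

## 4 Application to stochastic networks

### 4.1 M/M/1 system

Take load $\rho<1$, $\mathcal A=\{0\}$, $E=\{1,\dots,K\}$, $o=1$ and $\eta=\mathbf 1_{\{K\}}$. The chain moves down with probability $1/(1+\rho)$. Otherwise it moves up, or stays put if it is at $K$. The gambler's ruin formula gives
$$u(x)\le u(K)\rho^{K-x},\qquad g\ge u(K)(1-\rho)\rho^{K-1},\qquad H(\{K\})\le\rho^{K-1}. \tag{2}$$
Also $h\le K(1+\rho)/(1-\rho)$.

Fix the load and the relative accuracy. By Theorem 2(a) and Proposition 1(ii), the quorum schedule needs $O(K)$ particles, $O(K^2)$ killings and $O(K^3)$ simulator calls on average. The next proposition shows that the gain is due to the order, since it concerns the same weight and the same resampling rule.

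**Proposition 5.** *Let $\rho\le1/20$ and $N=o((16\rho)^{-K})$ as $K\to\infty$. Under the uniform schedule, $\hat g/g\to0$ in probability, whatever the budget.*

*Proof.* Let $t=2KN$. Raising $B$ only increases $\hat g$, so assume $B\ge t$. Up to time $t$ the weight is at least $N^{-1}(1-1/N)^t\ge16^{-K}/N$. Proposition 1(iv) and (2) give
$$\mathbb P(Z_t>0)\le N16^K\rho^{K-1}\to0 .$$
The function $f(x)=(2\rho)^{K-x}$ satisfies $Pf\le\frac{1/2+2\rho}{1+\rho}f\le\frac47f$. Averaging Proposition 1(i) over the selected particle yields
$$\mathbb Em_t(f)\le\Big(1-\frac3{7N}\Big)^tf(1)\le e^{-6K/7}(2\rho)^{K-1}.$$
Since $\mathbb E[\hat g-Z_t]\le\mathbb Em_t(u)$ and $u\le u(K)f$, we obtain from (2)
$$\frac{\mathbb E[\hat g-Z_t]}{g}\le\frac{2^{K-1}e^{-6K/7}}{1-\rho}\to0.\qquad∎$$

### 4.2 Loss networks and open networks

Consider the loss network of [14] with $I$ classes, $R$ servers, fixed rates and deterministic admission thresholds. With $\mathcal A=\{0\}$ and $o$ as in Remark 2, there are at most $(R+1)^I$ states, and uniformisation gives $1/\delta=O(R)$. Hence $O(R^{I+1})$ particles estimate the probability of any blocking state to fixed relative accuracy. These probabilities can be as small as $e^{-\Theta(R\log R)}$.

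Theorem 2(b) handles unbounded queues. We write $|x|$ for the total population.

**Corollary 6.** *Let $E\subset\mathbb N^d$. Suppose that the non-zero entries of $P$ are at least $\delta$, and that for a constant $C\ge1$,*
$$h(x)\le C(1+|x|),\qquad H(\{|x|\ge k\})\le Ce^{-k/C}. \tag{3}$$
*Let $\eta$ be the indicator of a subset of $\{|x|\le K\}$, with $g\ge e^{-CK}$. For fixed $\epsilon,\alpha\in(0,1)$, the quorum schedule achieves $\mathbb P(|\hat g-g|\ge2\epsilon g)\le\alpha$ with $N=O(K^d)$ and $\mathbb E\sigma=O(K^{d+2})$.*

*Proof.* The strong Markov property at the first visit to the target gives $\|u\|_\infty\le C(1+K)$. Thus $\Delta\le\epsilon g$ for some $B=O(NK)$, and then $\log S=O(K+\log N)$. By (3),
$$\bar n\le\sum_{x\in\mathbb N^d}\min\{1,CSe^{-|x|/C}\}=O\big((K+\log N)^d\big).$$
Theorem 2(b) gives the accuracy when $N$ is a large enough multiple of $K^d$.

By Proposition 1(iv), the run reaches $\{|x|\ge k\}$ with probability at most $CSe^{-k/C}$. The largest population it sees therefore has mean $O(K)$. Proposition 1(ii) gives $\mathbb E\sigma=O(NK^2)$. ∎

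Condition (3) is a standard consequence of stability. Suppose the chain has bounded jumps and a Lipschitz function $V\ge c|x|$, with $c>0$, whose drift is at most $-1$ outside a finite set. After a bounded non-negative function is added to $V$, the drift bound holds outside $\mathcal A=\{0\}$. There $h\le V$, and $e^{\lambda V}$ is a supermartingale until killing for small $\lambda>0$. This gives (3), with no need for a product form. Stable Jackson networks are an example [11].

Killing the chain just after it reaches $\{|x|=K\}$ makes $g$ the overflow probability studied in [3]. Our exponent $d+2$ is smaller than their $2d_0+1$ whenever $d_0>(d+1)/2$, and we use no subsolution. When the network is known to be Jackson and its parameters are given, a specialised linear-time algorithm exists [2].

### 4.3 A queue in a hidden environment

Let the state be $(z,e)$. The queue length $z\in\{1,\dots,K\}$ is observed, and $e$ ranges over a countable set carrying a probability $\lambda$. Suppose
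$$P\big((z,e),(z',e')\big)=q(z,e,z',e')\,\lambda(e'),$$
where, for each pair $(z,z')$, the function $q$ either vanishes identically or takes values in $[\delta,1/\delta]$. Let $\eta$ depend on $z$ only, and use one cell for each $z$.

The equation $u=\eta+Pu$ gives $u(z,e)\le\delta^{-2}u(z,\bar e)$ for all $e,\bar e$. For an allowed pair $(z,z')$ it then gives
$$u(z,\bar e)\ge\delta\inf_{e''}u(z',e'')\ge\delta^3u(z',e').$$
So (H) holds with $\kappa=\delta^{-3}$, and $O(K/\delta^3)$ particles suffice whatever the size of the environment. The simulator must be able to copy the hidden state, but the schedule never reads it.

## 5 Conclusion

When an FV system is used through a renewal formula, the order of the moves is a free design choice. The quorum schedule uses this freedom to make the number of particles on a finite chain independent of rarity, and it attains the minimax order $n/\delta$.

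The optimality concerns the number of particles among scheduled FV systems. We do not claim that the number of simulator calls is optimal among all algorithms. For a fully observed finite chain, polynomial cost can also be obtained by estimating the whole transition matrix and using entrywise perturbation bounds [15]. That route is not available in the setting of Section 4.3. We have not optimised the constants or tested the method numerically.

## A Proof of Theorem 2: error of the quorum schedule

Call $w_tu(\xi_t(i))$ the *value* of particle $i$ at time $t$. Let $Q_t$ be the sum of the squared values, and let $v_t=w_tu(x_t)$ be the value of the selected particle. Put $M_t^*=\max_{s\le t}M_s\ge g$. For fixed $t$, all these variables are bounded.

### A.1 Three lemmas

**Lemma 7** (Second moment). *For every schedule and every bounded stopping time $\tau\le\sigma$,*
$$\mathbb E(M_\tau-g)^2\le\mathbb E\Big[Q_\tau+2\sum_{t<\tau}v_t(Z_{t+1}-Z_t)+\frac2N\sum_{t<\tau}\chi_tQ_t\Big].$$

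*Proof.* We follow $M^2-Q$ through the two halves of step $t$.

*Transition.* Let $r=Z_{t+1}-Z_t$. Let $v'$ be the value of the selected particle after its transition, with $v'=0$ if it is killed. Given $\mathcal F_t$, the mean of $v'$ is $v_t-r$. The change of $M$ is $v'-(v_t-r)$, which is centred, and the change of $Q$ is $v'^2-v_t^2$. The conditional mean change of $M^2-Q$ is therefore
$$v_t^2-(v_t-r)^2\le2v_tr .$$

*Resampling.* Suppose that a killing has occurred. Let $y_1,\dots,y_{N-1}$ be the values of the survivors, and put $\tilde Q=\sum_jy_j^2\le Q_t$ and $a=1-1/N$. With $J$ uniform, the new sum of values is $a(\sum_jy_j+y_J)$. Its mean is $\sum_jy_j$, and its variance is at most $a^2\tilde Q/(N-1)\le\tilde Q/N$. The new sum of squares has mean $a^2\tilde QN/(N-1)=\tilde Q-\tilde Q/N$. The conditional mean change of $M^2-Q$ is therefore at most $2Q_t/N$.

Sum over $t<\tau$, and use $Q_0\ge0$ and $\mathbb EM_\tau=M_0=g$. ∎

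From now on the schedule is Algorithm 1. The thresholds are non-increasing, and $c_0=1$. Each $c_t$ equals the largest cell mass at some time $s\le t$, namely the time of the last lowering, or $s=0$. Hence
$$w_t\le c_t,\qquad\text{and}\qquad F_t\le n\ \text{ if there are $n$ cells}. \tag{4}$$
Let $\theta_D$ be the time at which cell $D$ is opened, with $\theta_D=\infty$ if it never is. When $\theta_D<\infty$, we have $m_{\theta_D}(D)\ge c_{\theta_D}$.

**Lemma 8** (No particle has a large value). *For $t<\sigma$, every value at times $t$ and $t+1$ is at most*
$$b_t=\kappa M_t^*\frac{w_t}{c_t}=\frac{\kappa M_t^*F_t}{N}.$$
*Moreover, $M_{t+1}\le M_t+b_t$.*

*Proof.* Since $w_{t+1}\le w_t$, it suffices to show that $u(y)\le\kappa M_t^*/c_t$ for every state $y$ occupied by time $t+1$. This is clear for $y=o$.

Resampling creates no new positions. So any other $y$ was first reached by a transition out of a cell $D$ with $\theta_D\le t$. For this cell,
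$$M_t^*\ge m_{\theta_D}(u)\ge m_{\theta_D}(D)\inf_Du\ge c_t\inf_Du ,$$
and (H) gives $u(y)\le\kappa\inf_Du\le\kappa M_t^*/c_t$.

For the last claim, note that $Z_{t+1}-Z_t\le v_t$ and that the values of the unselected particles do not increase. Thus $M$ increases by at most the new value of the selected particle. ∎

**Lemma 9** (Each cell pays at most two). *The process $\Gamma$ in (1) is non-decreasing, $\Gamma_0=1$, and $\mathbb E\Gamma_\sigma\le2\bar n$. If there are $n$ cells, then $\mathbb E[A_\sigma-A_t\mid\mathcal F_t]\le3n$ for all $t$.*

*Proof.* For $t<\sigma$ we have $Nw_{t+1}=Nw_t-\chi_tw_t$. Hence
$$\Gamma_{t+1}-\Gamma_t=Nw_{t+1}\Big(\frac1{c_{t+1}}-\frac1{c_t}\Big)\ge0. \tag{5}$$
Measure the progress of each cell towards opening by
$$Y_t^D=\frac{m_{t\wedge\theta_D}(D)}{c_{t\wedge\theta_D}},\qquad Y_t=\sum_DY_t^D .$$

We claim that $Y_t^D\le2$. Before opening, $Y_t^D<1$. A cell opened at time $0$ or by Q2 stops at the value $1$. If $D$ is opened by Q1 at a time $s\ge1$, then it is occupied, so Q2 does nothing and $c_s=c_{s-1}$. By (4),
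$$m_s(D)\le m_{s-1}(D)+w_{s-1}\le2c_s .$$
This proves the claim. It follows that $Y_t\le2n_\sigma$, where $n_\sigma$ is the number of cells occupied during the run.

For $t<\sigma$, let $U_t$ be the union of the cells with $\theta_D>t$. Then
$$Y_{t+1}-Y_t=\frac{m_{t+1}(U_t)-m_t(U_t)}{c_t}+m_{t+1}(U_t)\Big(\frac1{c_{t+1}}-\frac1{c_t}\Big).$$
The set $U_t$ is $\mathcal F_t$-measurable and $x_t\notin U_t$. By Proposition 1(i), the first term has non-negative conditional mean.

If $c_{t+1}<c_t$, then all particles lie in $U_t$ at time $t+1$, so $m_{t+1}(U_t)=Nw_{t+1}$. By (5), the second term therefore always equals $\Gamma_{t+1}-\Gamma_t$.

Thus $Y-\Gamma$ is a submartingale started at $0$. Monotone convergence gives $\mathbb E\Gamma_\sigma\le2\,\mathbb En_\sigma$. Since $w_t\ge1/S$ throughout, Proposition 1(iv) gives $\mathbb En_\sigma\le\bar n$.

With $n$ cells, the same submartingale gives $\mathbb E[\Gamma_\sigma-\Gamma_t\mid\mathcal F_t]\le2n$. Finally $A_\sigma-A_t\le\Gamma_\sigma-\Gamma_t+F_t$, and $F_t\le n$ by (4). ∎

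### A.2 Conclusion of the proof

Let $\tau$ be a bounded stopping time with $1\le\tau\le\sigma$. For $t<\tau$, Lemma 8 gives $v_t\le b_t$ and $Q_t\le b_tM_t^*$. It also gives $Q_\tau\le b_{\tau-1}m_\tau(u)$. Since $m_\tau(u)+2Z_\tau\le2M_\tau$, Lemma 7 becomes
$$\mathbb E(M_\tau-g)^2\le\mathbb E\Big[2M_\tau\max_{t<\tau}b_t+\frac{2\kappa}N\sum_{t<\tau}(M_t^*)^2(A_{t+1}-A_t)\Big]. \tag{6}$$

**Part (a).** Take $\tau=k\wedge\sigma$ with $k\ge1$. Put $W_t=(M_t^*)^2$ and $W_{-1}=0$. By (4), the first term in (6) is at most $2\kappa nW_\tau/N$. Summation by parts and Lemma 9 give
$$\mathbb E\sum_{t<\tau}W_t(A_{t+1}-A_t)=\mathbb E\sum_{s<\tau}(W_s-W_{s-1})(A_\tau-A_s)\le3n\,\mathbb EW_\tau .$$
So $\zeta=\|M_\tau-g\|_2$, which is finite, satisfies $\zeta^2\le(8\kappa n/N)\,\mathbb EW_\tau$.

Doob's inequality gives $\|M_\tau^*\|_2\le g+2\zeta$. Therefore
$$\zeta\le\sqrt{8\kappa n/N}\,(g+2\zeta).$$
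The square root is at most $1/4$, so $\zeta\le g\sqrt{32\kappa n/N}$. Let $k\to\infty$ using Fatou's lemma, and apply Proposition 1(iii).

**Parts (b) and (c).** Let $1\le\gamma\le N/\kappa$. Let $\tau'$ be the first time at which $|M_t-g|\ge\epsilon g$, or $\Gamma_t>\gamma$, or $t=\sigma$. Then $\tau'\ge1$. Take $\tau=k\wedge\tau'$ and put $\bar\Gamma=\min\{\gamma,\Gamma_\sigma\}$.

For $t<\tau$ we have $M_t^*\le2g$ and $F_t\le\Gamma_t\le\bar\Gamma$. Hence
$$b_t\le2g\kappa\bar\Gamma/N\le2g ,$$
and Lemma 8 gives $M_\tau\le4g$. Also $A_\tau\le A_{\tau-1}+F_{\tau-1}\le\bar\Gamma$. Substituting in (6),
$$\mathbb E(M_\tau-g)^2\le(16+8)\,\frac{\kappa g^2}{N}\,\mathbb E\bar\Gamma .$$
By Fatou's lemma the same bound holds at $\tau'$.

If $\Gamma_\sigma\le\gamma$ and $|\hat g-g|\ge\epsilon g+\Delta$, then $|M_\sigma-g|\ge\epsilon g$, and so $|M_{\tau'}-g|\ge\epsilon g$. Chebyshev's inequality yields
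$$\mathbb P\big(\Gamma_\sigma\le\gamma,\ |\hat g-g|\ge\epsilon g+\Delta\big)\le\frac{24\kappa\,\mathbb E\min\{\gamma,\Gamma_\sigma\}}{N\epsilon^2}. \tag{7}$$
This proves (c), which is trivial when $\gamma>N/\kappa$.

For (b) we may assume $N\ge\kappa$, since $\bar n\ge1$. Use (7) with $\gamma=N/\kappa$. By Lemma 9, its right side is at most $48\kappa\bar n/(N\epsilon^2)$, and $\mathbb P(\Gamma_\sigma>N/\kappa)\le2\kappa\bar n/N$. Adding the two bounds proves (b). ∎

## B Proof of Theorem 3: the lower bound

Put $a=H(\mathcal C)/(8\beta N)$, and let $\tau$ be the first time at which $w_t<a$ or $t=\sigma$. We show that a given state of $\mathcal C$ is unlikely to be seen by time $\tau$, and that too little mass remains afterwards to make up for this at every state.

For $x\in\mathcal C$, let $O_x$ be the event that $x$ is occupied at some time up to $\tau$. Since $x\ne o$, its first occupation results from a step without killing, which leaves the weight unchanged. On $O_x$, the state $x$ is thus occupied while the weight is at least $a$. By Proposition 1(iv),
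$$\mathbb P(O_x)\le p/a\le1/4. \tag{8}$$

Let $e(x)$ be the probability that the killed chain started at $x$ never returns to $\mathcal C$. Decomposing according to the last visit to $\mathcal C$ gives
$$\sum_{x\in\mathcal C}g_x\,e(x)=H(\mathcal C),\qquad\sum_{x\in\mathcal C\setminus\{y\}}G(y,x)\,e(x)\le\beta\quad(y\in E). \tag{9}$$

On $O_x^c$, nothing has been collected at $x$ by time $\tau$, and no particle is at $x$ at that time. If moreover $\tau=\sigma$, then $\hat g_x=0$. Otherwise $w_\tau<a$. In both cases, optional stopping of the non-negative martingale $M$ for the reward $\mathbf 1_{\{x\}}$ gives
$$\mathbf 1_{O_x^c}\,\mathbb E[\hat g_x\mid\mathcal F_\tau]\le a\sum_{i:\ \xi_\tau(i)\ne x}G(\xi_\tau(i),x).$$
Multiply by $e(x)$, sum over $x\in\mathcal C$ and use (9):
$$\sum_{x\in\mathcal C}e(x)\,\mathbb E[\hat g_x\mathbf 1_{O_x^c}]\le aN\beta=\frac18\sum_{x\in\mathcal C}e(x)\,g_x .$$
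The right side is positive, so some $x\in\mathcal C$ satisfies $\mathbb E[\hat g_x\mathbf 1_{O_x^c}]\le g_x/8$. For this $x$, Markov's inequality and (8) give
$$\mathbb P(\hat g_x\ge g_x/2)\le\frac14+\frac14=\frac12 .\qquad∎$$
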